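\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{\bf Almost Envy-Free Balanced Allocations\\ for Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study fair allocations of indivisible goods that are balanced, meaning that bundle sizes differ by at most one. Kyropoulou, Suksompong, and Voudouris asked whether agents with monotonic valuations always admit a balanced allocation that is envy-free up to one good (EF1). The answer is known to be positive when the number of agents is a prime power, a restriction that comes from the topological tools involved. We prove that for every number $n$ of agents with monotonic valuations and every number $m$ of goods, there is a balanced allocation that is envy-free up to $O(\log^* n)$ goods, where $\log^*$ is the iterated logarithm. There is also an exactly EF1 allocation in which every agent receives at least $m/n-O(\log^* n)$ goods. The first guarantee extends to arbitrary, possibly non-monotonic, valuations if goods may be removed from both of the bundles being compared. The proof replaces the symmetry among the $n$ bundles by the circular symmetry of a loop of allocations, and then matches agents to bundles in $O(\log^* n)$ rounds. Whether EF1 and balancedness can always hold together exactly remains open.
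\end{abstract}

\section{Introduction}

When indivisible resources are divided, the recipients often care both about what they get and about how much. Teams drafting players need rosters of the same size, and employees expect the same number of shifts. The standard way to express the first concern is \emph{envy-freeness up to one good (EF1)}: whenever an agent prefers another bundle to her own, deleting some good from that bundle ends the preference \citep{LiptonMaMo04,Budish11}. The second concern is expressed by \emph{balancedness}, which asks that bundle sizes differ by at most one. For additive valuations, round-robin picking delivers both properties. For general monotonic valuations, the algorithm of \citet{LiptonMaMo04} delivers EF1 but gives no control over the sizes.

In their study of group fair division, \citet{KyropoulouSuVo20} showed that two agents with monotonic valuations always have a balanced EF1 allocation. Their proof places the goods on a circle and turns a knife around its center. They closed their paper by asking whether the statement holds for any number of agents. \citet{CooksonDeDu26} recently gave a positive answer when the number of agents is a prime power, and also when all valuations are identical. Their results cover non-monotonic valuations too, provided that a good may be removed from each of the two bundles being compared.

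For agents with different valuations, this leaves out $n=6,10,12,\dots$, and indeed almost every $n$. The reason is that the proof uses a Borsuk--Ulam theorem for a group that permutes the $n$ bundles, and such theorems generally fail when $n$ is not a prime power. In the related problem of cutting a segment under general preferences, envy-free divisions can really fail to exist for these values of $n$ \citep{AvvakumovKa21}. Relaxing EF1 does not obviously help. We are not aware of a published result that, even for six agents with monotonic valuations, guarantees a balanced allocation that is envy-free up to a number of goods independent of the total number of goods.\footnote{The paper of \citet{CooksonDeDu26} links to a separate addendum announcing stronger results, which we have not seen. Our comparisons are with the paper itself.} In this work we give such a guarantee for every $n$, with a bound that is nearly independent of $n$ as well.

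\subsection{Our Results}

Let $n\geq 2$ be the number of agents and $m$ the number of goods. Write $\log^* n$ for the number of times that $\log_2$ must be applied to $n$ in order to reach a value of at most $1$, and set
\[
d(n):=640\,(\log^* n+1).
\]
We show that for monotonic valuations, either one of balancedness and EF1 can be kept exactly while the other is relaxed by about $d(n)$ goods. There is always a balanced allocation that is envy-free up to $d(n)+1$ goods (Corollary~\ref{cor:balanced}). There is also always an EF1 allocation in which every agent receives more than $m/n-d(n)$ goods, and a partial EF1 allocation with bundles of equal size that leaves out fewer than $n\cdot d(n)$ goods (Corollary~\ref{cor:EF1}). The first guarantee holds for arbitrary valuations when goods can be removed from both bundles, so it also applies to chores and to mixtures of goods and chores with any complementarities. All of these statements follow from Theorem~\ref{thm:main}.

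These results do not settle the exact question of \citet{KyropoulouSuVo20}, and for prime-power $n$ the theorem of \citet{CooksonDeDu26} is stronger. Our proof does not give an efficient algorithm, and we have not optimized the constant.

In Section~\ref{sec:rotations}, we introduce \emph{rotations}, which assign a bundle to each point of a circle so that any $n$ equally spaced points carry an allocation. The circle contains a cyclic group of every prime order, whatever $n$ is. This lets us solve $K$ Fourier equations with a rotation in which the bundle changes only $O(m+K)$ times.

In Section~\ref{sec:matching}, we address the main difficulty. Fourier equations can spread the bundles that an agent accepts almost evenly around the circle, but we need an exact perfect matching between the agents and $n$ equally spaced points. Making the error negligible for all agents at once would cost a factor of $\log n$. Instead, we serve the agents in $O(\log^* n)$ classes of rapidly decreasing size. Each class absorbs what the previous one leaves behind, and only small classes need high accuracy.

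Finally, in Section~\ref{sec:main}, we combine the two tools and derive the fairness guarantees.

\subsection{Further Related Work}

Other questions of \citet{KyropoulouSuVo20} have been answered recently. \citet{AlipourJa26} proved that two fixed groups with at most five agents in total and monotonic valuations admit a balanced EF1 allocation. \citet{GolzIgMa25} established EF1 for any number of variable groups of prescribed sizes, without a balancedness requirement on the goods.

Prime powers also appear in the non-additive discrepancy bounds of \citet{HollenderMaMe25} and \citet{DupreLaTourFu25}. For any number of parts, \citet{Barman26} used Kneser hypergraphs to find equal-sized parts whose values under a Lipschitz set function agree up to a multiplicative error and an additive error that grows with $\log m$. Our guarantees are ordinal and do not depend on $m$.

Several of our ingredients have precedents. Rotations generalize the turning knife of \citet{KyropoulouSuVo20}, and Theorem~\ref{thm:equations} is a circular relative of the theorem of \citet{HobbyRi65}. Borsuk--Ulam arguments for shifts of large prime order are used in topological dynamics \citep{TsukamotoTsYo22}. The form of the conclusion of Theorem~\ref{thm:main}, and the exchange path from a bundle of low value to one of high value, appear in the work of \citet{CooksonDeDu26}. Extracting an assignment from a doubly stochastic matrix of preferences goes back to \citet{Gale84}. Our smoothing kernels are truncated Jackson kernels, and our shrinking classes are in the spirit of iterative absorption in design theory \citep{BarberGlKu20}.

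\section{Preliminaries}

Let $G$ be a set of $m$ goods and $A=\{1,\dots,n\}$ a set of $n\geq 2$ agents. Agent $i$ has a valuation $u_i:2^G\to\R$. It is \emph{monotonic} if $u_i(B)\leq u_i(B')$ whenever $B\subseteq B'$. When we speak of \emph{arbitrary} valuations, we assume nothing about $u_i$. A \emph{partial allocation} is a tuple $(B_1,\dots,B_n)$ of disjoint subsets of $G$, called bundles, and it is an \emph{allocation} if the bundles cover $G$. An allocation is \emph{balanced} if all bundles have size $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. An \emph{$r$-set} is a set of $r$ goods.

\begin{definition}
Let $c$ be a positive integer. A partial allocation $(B_1,\dots,B_n)$ is
\begin{itemize}
\item \emph{EF$c$} if for all $i,j\in A$ there is $D\subseteq B_j$ with $|D|\leq c$ and $u_i(B_i)\geq u_i(B_j\setminus D)$;
\item \emph{EF$[c,c]$} if for all $i,j\in A$ there are $D\subseteq B_i$ and $D'\subseteq B_j$ with $|D|,|D'|\leq c$ and $u_i(B_i\setminus D)\geq u_i(B_j\setminus D')$.
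\end{itemize}
\end{definition}

For monotonic valuations the two notions coincide.

We write $x_+:=\max\{x,0\}$ and $\T:=\R/\Z$. For bounded measurable functions $f,h$ on $\T$, the mean, Fourier coefficients, and convolution are
\[
\mean{f}:=\int_\T f(t)\,dt,\qquad
\widehat f(\nu):=\int_\T f(t)e^{-2\pi \mathrm{i}\nu t}\,dt,\qquad
(h*f)(t):=\int_\T h(s)f(t-s)\,ds .
\]
We also use the operator
\[
(\sigma f)(t):=\sum_{j=0}^{n-1}f(t+j/n),
\]
which commutes with convolution. The $\nu$th Fourier coefficient of $\sigma f$ is $n\widehat f(\nu)$ if $n$ divides $\nu$, and $0$ otherwise. Continuous functions on $\T$ are given the supremum norm.

We rely on three known results. The first is the Birkhoff--von Neumann theorem, in the form that every doubly stochastic matrix has a set of positive entries with exactly one in each row and each column. The other two are as follows.

\begin{proposition}[{see \citealp[Section~II.5]{TomDieck87}}]
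\label{prop:degree}
Let $p$ be a prime, and let the cyclic group $\Z_p$ act orthogonally on a Euclidean space whose fixed subspace has dimension at least $2$. The degree of any continuous equivariant self-map of the unit sphere is congruent modulo $p$ to the degree of its restriction to the sphere of fixed points.
\end{proposition}

\begin{proposition}[\citealp{LiptonMaMo04}]
\label{prop:envycycle}
For monotonic valuations, any partial EF1 allocation can be turned into an EF1 allocation by adding goods to bundles and permuting the bundles among the agents.
\end{proposition}

\section{Rotating Allocations}
\label{sec:rotations}

In this section we set up the space in which we search for an allocation. Valuations play no role yet.

\begin{definition}
A \emph{rotation} is a family $X=(X_g)_{g\in G}$ of subsets of $\T$ such that each $X_g$ is a finite union of half-open arcs $[a,b)$, and the $n$ translates $X_g+j/n$, for $j=0,\dots,n-1$, partition $\T$. The \emph{complexity} of $X$ is the number of maximal arcs of $X_g$, summed over all goods $g$.
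\end{definition}

We think of $\{g: t\in X_g\}$ as the bundle at position $t$. The definition says that for every $t$, the bundles at positions $t,t+1/n,\dots,t+(n-1)/n$ form an allocation. Each $X_g$ has measure $1/n$.

Let $\X$ be the set of all rotations, where the distance between $X$ and $X'$ is the sum of the measures of the symmetric differences $X_g\,\triangle\, X'_g$. Let $\X_J$ consist of the rotations of complexity at most $J$. The circle acts on each $\X_J$ by translation, $X+\theta:=(X_g+\theta)_{g\in G}$. We denote by $X^\circ\in\X_m$ the rotation with $X^\circ_g=[0,1/n)$ for all $g$.

\begin{lemma}
\label{lem:contract}
For every $J\geq m$, the inclusion of $\X_J$ in $\X_{J+2}$ is homotopic to a constant map.
\end{lemma}

\begin{proof}
Encode $X_g$ by the step function $f_g:\T\to\Z_n$ that takes the value $j$ on $X_g+j/n$. Then $f_g(t+1/n)=f_g(t)+1$, and any right-continuous step function on $[0,1/n)$ extends uniquely to a function of this kind. The jumps of $f_g$ come in groups of $n$ equally spaced points, and exactly one jump in each group is the left endpoint of a maximal arc of $X_g$. Hence the number of maximal arcs equals the number of jumps in $[0,1/n)$, and this number is at least $1$.

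For $s\in[0,1/n]$, overwrite $f_g$ by $0$ on $[0,s)$, leave it unchanged on $[s,1/n)$, and extend it to $\T$. The resulting set depends continuously on $X_g$ and $s$. New jumps in $[0,1/n)$ can occur only at $0$ and at $s$, so the number of arcs grows by at most $2$. At $s=0$ the set is $X_g$, and at $s=1/n$ it is $X_g^\circ$.

Apply this deformation to the goods one after another. A good that has been processed has a single arc, which is no more than it had initially. The complexity therefore never exceeds $J+2$, and the deformation ends at $X^\circ$.
\end{proof}

The next theorem combines a Borsuk--Ulam statement for rotations with a fixed-point statement for a vector $\tau$ of parameters. Later, $\tau_i$ will be a value threshold for agent $i$.

\begin{theorem}
\label{thm:equations}
Let $Q=[0,R]^n$ with $R>0$, and let $\nu_1,\dots,\nu_K$ be positive integers. Suppose that $F_1,\dots,F_K:\X\times Q\to\CC$ and $\Phi:\X\times Q\to\R^n$ are continuous and satisfy
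\[
F_a(X+\theta,\tau)=e^{-2\pi \mathrm{i}\nu_a\theta}F_a(X,\tau),\qquad \Phi(X+\theta,\tau)=\Phi(X,\tau)
\]
for all $a$, $X$, $\tau$, and $\theta$. Then there is a pair $(X,\tau)\in\X_{m+4K+2}\times Q$ at which $F_1=\dots=F_K=0$ and, for every $i\in A$,
\begin{equation}
\label{eq:boundary}
\Phi_i>0\ \Longrightarrow\ \tau_i=R,\qquad\qquad \Phi_i<0\ \Longrightarrow\ \tau_i=0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $\nu_{K+1}:=1$ and choose an odd prime $p$ larger than every $\nu_a$. Let a generator of $\Z_p$ act on $\X$ by translation by $1/p$, and on $\CC^{K+1}$ by multiplying coordinate $a$ by $e^{-2\pi \mathrm{i}\nu_a/p}$. The action on the unit sphere $S$ of $\CC^{K+1}$ is free. Viewing $S$ as the join of $K+1$ regular $p$-gons gives a triangulation of dimension $2K+1$ whose simplices are permuted freely.

We build a continuous equivariant map $\Gamma:S\to\X$ that sends the $e$-skeleton into $\X_{m+2e}$. Send one vertex of each orbit to $X^\circ$, and extend equivariantly. Given $\Gamma$ on the $(e-1)$-skeleton, pick one $e$-simplex from each orbit. Its boundary is mapped into $\X_{m+2e-2}$, so by Lemma~\ref{lem:contract} the map extends over the simplex with values in $\X_{m+2e}$. Extend equivariantly again. In the end, $\Gamma$ takes values in $\X_{m+4K+2}$.

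For $v\in S$ and $\tau\in Q$, let $F(v,\tau):=(F_a(\Gamma(v),\tau))_{a=1}^K$, and let $\Psi(v,\tau)$ be the point of $Q$ nearest to $\tau+\Phi(\Gamma(v),\tau)$. The equation $\Psi(v,\tau)=\tau$ implies~\eqref{eq:boundary}. Assume for contradiction that no pair $(v,\tau)$ satisfies both $F(v,\tau)=0$ and $\Psi(v,\tau)=\tau$.

Let $U$ be the closed unit ball of $\CC^{K+1}$ and $\tau^\circ$ the center of $Q$. Define $H:U\times Q\to\CC^{K}\times\CC\times\R^n$ by
\[
H(\rho v,\tau):=\big(\rho F(v,\tau),\ 0,\ \tau-\rho\Psi(v,\tau)-(1-\rho)\tau^\circ\big)\qquad(v\in S,\ 0\leq\rho\leq 1).
\]
This map is continuous, since $F$ and $\Psi$ are bounded on $S\times Q$. It is equivariant when $\Z_p$ acts trivially on $\R^n$. Moreover, it has no zero on the boundary of $U\times Q$. For $\rho=1$ this is our assumption. For $\rho<1$ and $\tau\in\partial Q$, it holds because $\rho\Psi(v,\tau)+(1-\rho)\tau^\circ$ lies in the interior of $Q$.

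Identify the boundary of $U\times Q$ with the unit sphere of $\CC^{K+1}\times\R^n$ by radial projection from $(0,\tau^\circ)$. Then $H/\|H\|$ is an equivariant self-map of this sphere. It is not surjective, as one of its coordinates vanishes, so it has degree $0$. The fixed points of the action are the points with $\rho=0$, and on them the map is the identity, which has degree $1$. This contradicts Proposition~\ref{prop:degree}.
\end{proof}

Note that the prime $p$ is unrelated to $n$ and does not appear in the bound on the complexity.

\section{Matching Agents to Positions}
\label{sec:matching}

We now show how vanishing Fourier coefficients lead to a perfect matching. The first step is that a non-negative function without low frequencies has nearly its full share of mass close to every point. It is important that the error is relative to the mean of the function and does not involve its maximum.

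\begin{lemma}
\label{lem:kernel}
For all integers $M\geq 2$ and $k\geq 1$, there is a bounded probability density $h_{M,k}$ on $\T$, supported on $[-1/M,1/M]$, with the following property. If $f:\T\to[0,\infty)$ is continuous and $\widehat f(\nu)=0$ for $1\leq\nu\leq kM$, then
\[
(h_{M,k}*f)(t)\geq\big(1-8k\cdot 4^{-k}\big)\mean{f}\qquad\text{for all }t\in\T.
\]
\end{lemma}

\begin{proof}
Consider the rescaled Fej\'er kernel
\[
D(t):=\left(\frac{\sin \pi Mt}{M\sin\pi t}\right)^2 .
\]
It is a non-negative trigonometric polynomial of degree $M-1$ with $D(0)=1$ and $\mean{D}=1/M$. Since $|\sin\pi t|\geq 2|t|$ for $|t|\leq 1/2$, we have $D(t)\leq 1/4$ for $1/M\leq|t|\leq 1/2$. Let $I:=\mean{D^k}$. The polynomial $D^k$ has at most $2kM$ non-zero Fourier coefficients. They sum to $D^k(0)=1$, and each has absolute value at most $I$. Hence $I\geq 1/(2kM)$.

Let $h_{M,k}$ be the restriction of $D^k$ to $[-1/M,1/M]$, divided by its integral. That integral is at most $I$, and outside the interval we have $D^k\leq 4^{1-k}D$. Therefore, on all of $\T$,
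\[
h_{M,k}\ \geq\ q:=\frac{D^k-4^{1-k}D}{I}.
\]
As $f$ is real, $\widehat f(\nu)=0$ for $1\leq|\nu|\leq kM$. Since $q$ has degree at most $kM$, the function $q*f$ is the constant $\mean{q}\mean{f}$. Finally, $h_{M,k}*f\geq q*f$ because $f\geq 0$, and $\mean{q}=1-4^{1-k}/(MI)\geq 1-8k\cdot4^{-k}$.
\end{proof}

Next, we divide the agents into classes. Define
\[
b_1:=1,\qquad b_{\ell+1}:=2^{b_\ell},\qquad a_\ell:=2^{\ell-1}b_\ell,\qquad s_\ell:=\lceil n/a_\ell\rceil,
\]
and let $L$ be the first index with $s_L=1$. Since $b_{\log^*n+1}\geq n$, we have $L\leq\log^*n+1$. Since $a_{\ell+1}\geq 4a_\ell$, we have $n=s_1>s_2>\dots>s_L=1$. Fix any partition of $A$ into classes $A_1,\dots,A_L$ with $|A_\ell|=s_\ell-s_{\ell+1}$ for $\ell<L$ and $|A_L|=1$. Thus $s_\ell$ counts the agents in classes $\ell$ and later. For $\ell<L$ we have $n/a_\ell>1$, which gives
\begin{equation}
\label{eq:sizes}
s_\ell\leq\frac{2n}{a_\ell}=\frac{4n}{2^{\ell}b_\ell}
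\qquad\text{and}\qquad
\frac{s_{\ell+1}}{s_\ell}\geq\frac{a_\ell}{2a_{\ell+1}}=\frac{b_\ell}{4\cdot 2^{b_\ell}}\geq 32\,b_\ell\cdot 4^{-4b_\ell}.
\end{equation}

Fix an integer $M\geq 2$ and let $h_\ell:=h_{2^\ell M,\,4b_\ell}$ for $\ell=1,\dots,L$. A \emph{labeling} is a family of continuous functions $\lambda_i:\T\to[0,1]$, one per agent, such that $\sum_{i\in A_\ell}\lambda_i\equiv 1$ for every class $A_\ell$. Informally, $\lambda_i(t)>0$ means that agent $i$ accepts position $t$, so every position is accepted by someone in every class.

Given a labeling, we serve the classes in order. The function $x_\ell$ below records how much of each position is still available to class $\ell$. This amount is offered to the members of the class according to the labeling. The offers are smoothed, each agent keeps at most one unit from every $n$ equally spaced positions, and the rest is passed on. Formally, let $x_1\equiv 1$, and for $\ell=1,\dots,L$ and $i\in A_\ell$ define
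\begin{equation}
\label{eq:rounds}
y_i:=\lambda_i\,x_\ell,\qquad
w_i:=\frac{h_\ell*y_i}{\max\{1,\ \sigma(h_\ell*y_i)\}},\qquad
x_{\ell+1}:=h_\ell*x_\ell-\sum_{i\in A_\ell}w_i .
\end{equation}
We call $y_i$ the \emph{offer} to agent $i$. Since $\sum_{i\in A_\ell}h_\ell*y_i=h_\ell*x_\ell$, induction shows that all of these functions take values in $[0,1]$. They depend continuously on the labeling, and translating the labeling translates them.

\begin{lemma}
\label{lem:matching}
Suppose that the offers of a labeling satisfy the following for every $\ell<L$:
\begin{itemize}
\item[(M1)] the mean $\mean{y_i}$ is the same for all $i\in A_\ell$;
\item[(M2)] $\widehat{y_i}(\nu)=0$ for all $i\in A_\ell$ and all multiples $\nu$ of $n$ with $1\leq\nu\leq 4b_\ell 2^\ell M$.
\end{itemize}
Then there are a bijection $\pi:A\to\{0,\dots,n-1\}$ and points $t_i$ within distance $1/M$ of $\pi(i)/n$ such that $\lambda_i(t_i)>0$ for all $i\in A$. Moreover, (M2) consists of at most $16M$ equations for each $\ell<L$.
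\end{lemma}

\begin{proof}
By~\eqref{eq:sizes}, the number of equations for class $\ell$ is at most $s_\ell\cdot 4b_\ell2^\ell M/n\leq 16M$.

We show by induction on $\ell$ that $\sigma x_\ell\equiv s_\ell$ and that $\sigma w_i\equiv 1$ for $i\in A_\ell$. Clearly $\sigma x_1\equiv n=s_1$. Suppose that $\sigma x_\ell\equiv s_\ell$ with $\ell<L$, and let $i\in A_\ell$. The offers to class $\ell$ sum to $x_\ell$, so (M1) gives $\mean{\sigma y_i}=s_\ell/(s_\ell-s_{\ell+1})$. By (M2), the Fourier coefficients of $\sigma y_i$ vanish at all frequencies from $1$ to $4b_\ell2^\ell M$. Lemma~\ref{lem:kernel} and~\eqref{eq:sizes} now yield
\[
\sigma(h_\ell*y_i)=h_\ell*\sigma y_i\geq\left(1-\frac{s_{\ell+1}}{s_\ell}\right)\frac{s_\ell}{s_\ell-s_{\ell+1}}=1 .
\]
The denominator in~\eqref{eq:rounds} is therefore $\sigma(h_\ell*y_i)$, which has period $1/n$. It follows that $\sigma w_i\equiv1$ and $\sigma x_{\ell+1}\equiv s_\ell-|A_\ell|=s_{\ell+1}$. For the single agent $i$ of the last class, we have $y_i=x_L$ and $\sigma x_L\equiv1$. Hence $w_i=h_L*x_L$, so $\sigma w_i\equiv 1$ and $x_{L+1}\equiv0$.

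For $i\in A_\ell$, let $W_i:=h_L*\dots*h_{\ell+1}*w_i$, where $W_i=w_i$ if $\ell=L$. Then $\sigma W_i\equiv1$. Unrolling the last equation of~\eqref{eq:rounds} gives $\sum_{i\in A}W_i=1-x_{L+1}\equiv1$. So the $n\times n$ matrix with entries $W_i(j/n)$ is doubly stochastic, and there is a bijection $\pi$ with $W_i(\pi(i)/n)>0$ for all $i$. Finally, $W_i\leq h_L*\dots*h_\ell*\lambda_i$, and the radii of the supports of these kernels sum to less than $1/M$. Hence $\lambda_i$ is positive at some point within distance $1/M$ of $\pi(i)/n$.
\end{proof}

\section{Any Number of Agents}
\label{sec:main}

\subsection{Bundles of Equal Size}

We are ready to prove our main theorem. Here is an outline. Every agent has a threshold, and she accepts a position if it holds two nearly identical sets of goods, one that reaches her threshold and one that exceeds nobody's. The fixed-point part of Theorem~\ref{thm:equations} adjusts the thresholds so that every class accepts some position and the offers within a class have equal means. The Fourier equations then produce a labeling that satisfies Lemma~\ref{lem:matching}. We use $O(Lm)$ equations, so the rotation has complexity $O(Lm)$, and a typical bundle changes in only $O(L)$ goods over a distance of order $1/m$. These are the goods that we lose.

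\begin{theorem}
\label{thm:main}
Suppose that there are $n\geq2$ agents with arbitrary valuations, and let $r$ be an integer with $0\leq r\leq m/n-d(n)$. There exist disjoint bundles $B_1,\dots,B_n$ of size $r+1$ and $r$-sets $T_i^-,T_i^+\subseteq B_i$ such that
\[
u_i(T_i^+)\geq u_i(T_j^-)\qquad\text{for all }i,j\in A.
\]
\end{theorem}

\begin{proof}
We use the classes and kernels of Section~\ref{sec:matching} with $M:=m$, and we put $h_0:=h_{m,4}$. Note that $r\leq m/n-640L$; in particular $m>8$. Only comparisons between $r$-sets matter, so we may assume that all values of $r$-sets are integers in $\{1,\dots,R-1\}$ for some integer $R$. Let $Q:=[0,R]^n$. Throughout the proof, $T$ and $T'$ denote $r$-sets.

\medskip
\noindent\emph{Step 1: Functions associated with a pair $(X,\tau)\in\X\times Q$.}
Let
\[
\alpha(T):=\prod_{i\in A}\big(\tau_i+\tfrac12-u_i(T)\big)_+,\qquad
\beta_i(T):=\big(u_i(T)-\tau_i+\tfrac12\big)_+ .
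\]
Call $T$ \emph{low} if $\alpha(T)>0$, and \emph{high for $i$} if $\beta_i(T)>0$. A set can be both, and a set that is not low is high for some agent. If $T$ is low and $T'$ is high for $i$, then $u_i(T)<\tau_i+\frac12<u_i(T')+1$. By integrality,
\begin{equation}
\label{eq:lowhigh}
T\text{ is low and }T'\text{ is high for }i\quad\Longrightarrow\quad u_i(T')\geq u_i(T).
\end{equation}
If $\tau_i=0$ for some $i$, then no set is low. If $\tau_i=R$, then no set is high for $i$.

Let $z_g(t)$ be the fraction of the arc $[t-4/m,t+4/m]$ that lies in $X_g$. Then
\begin{equation}
\label{eq:z}
\sigma z_g\equiv 1\qquad\text{and}\qquad |z_g(t)-z_g(t')|\leq\frac m8\,|t-t'|,
\end{equation}
where $|t-t'|$ is the distance on $\T$. The \emph{core} at position $t$ is $C(t):=\{g:z_g(t)>3/4\}$. The weight $\gamma_T(t):=\prod_{g\in T}(z_g(t)-\frac34)_+$ is positive exactly when $T\subseteq C(t)$. Define the following non-negative continuous functions on $\T$:
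\begin{gather*}
P:=\sum_T\prod_{g\in T}\big(z_g-\tfrac78\big)_+,\qquad
f^-:=\sum_T\alpha(T)\gamma_T,\qquad
f^+:=\sum_T\sum_{i\in A}\beta_i(T)\gamma_T,\\
\omega_i:=\sum_{T,T':\ |T\cup T'|\leq r+1}\alpha(T)\beta_i(T')\,\gamma_T\gamma_{T'},\qquad
\Omega_\ell:=\sum_{i\in A_\ell}\omega_i .
\end{gather*}
Thus $\omega_i(t)>0$ exactly when $C(t)$ contains a low set and a set that is high for $i$ whose union has at most $r+1$ goods.

Let $\Theta:=\min_{\ell,t}(h_0*\Omega_\ell)(t)\geq0$. If $\Theta>0$, the functions
\[
\lambda_i:=\frac{h_0*\omega_i}{h_0*\Omega_\ell}\qquad(i\in A_\ell)
\]
form a labeling. In this case we let $y_i$ be its offers and put $\zeta_i:=\Theta\, y_i$. If $\Theta=0$, we put $\zeta_i\equiv0$ for all $i$. In either case, $\omega_i\equiv0$ implies $\zeta_i\equiv0$.

The functions $P$, $f^\pm$, $\omega_i$, $\Omega_\ell$ and the number $\Theta$ depend continuously on $(X,\tau)$. So does $\zeta_i$, including at pairs with $\Theta=0$, because offers take values in $[0,1]$. Translating $X$ translates all of these functions and leaves $\Theta$ unchanged.

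\medskip
\noindent\emph{Step 2: Choosing the pair.}
We impose the following equations.
\begin{itemize}
\item[(E1)] $\widehat P(\nu)=0$ for $1\leq\nu\leq4m$.
\item[(E2)] $\widehat{\Omega_\ell}(\nu)=0$ for $1\leq\ell\leq L$ and $1\leq\nu\leq 4m$.
\item[(E3)] $\widehat{\zeta_i}(\nu)=0$ for all pairs $(i,\nu)$ that appear in (M2).
\end{itemize}
Their number is $K\leq4m+4Lm+16(L-1)m=(20L-12)m$. For $i\in A_\ell$, let
\[
\Phi_i:=\big(\mean{f^+}-\mean{f^-}\big)
+\Big(\mean{\Omega_\ell}-\frac1L\sum_{\ell'=1}^L\mean{\Omega_{\ell'}}\Big)
+\Big(\mean{\zeta_i}-\frac1{|A_\ell|}\sum_{i'\in A_\ell}\mean{\zeta_{i'}}\Big).
\]
Translating a function by $\theta$ preserves its mean and multiplies its $\nu$th Fourier coefficient by $e^{-2\pi \mathrm{i}\nu\theta}$. Theorem~\ref{thm:equations} therefore gives a pair $(X,\tau)$ that satisfies (E1)--(E3) and~\eqref{eq:boundary}, where $X$ has complexity at most $m+4K+2\leq80Lm$. We fix this pair from now on.

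\medskip
\noindent\emph{Step 3: The vector $\Phi$ is zero.}
Suppose that $\Phi_i<0$ for some $i$. Then $\tau_i=0$, so no set is low. Hence $f^-$ and all of the functions $\Omega_\ell$ and $\zeta_{i'}$ vanish, and $\Phi_i=\mean{f^+}\geq0$, a contradiction.

Suppose next that $\Phi_i>0$ for some $i\in A_\ell$. Then $\tau_i=R$, so $\omega_i\equiv0$ and $\zeta_i\equiv0$. Every $i'\in A_\ell$ therefore has $\Phi_{i'}\geq\Phi_i>0$, and so $\omega_{i'}\equiv0$ as well. This gives $\Omega_\ell\equiv0$ and $\Theta=0$, so $\zeta_{i'}\equiv0$ for all $i'\in A$. It follows that $\Phi_{i'}\geq\Phi_i>0$ for all $i'\in A$, and thus all thresholds equal $R$. But then no set is high for any agent, and $\Phi_i=-\mean{f^-}\leq0$, again a contradiction.

Hence $\Phi=0$. Averaging $\Phi_i$ within each class, and then over the classes, shows that each of the three terms in its definition is zero. That is,
\begin{equation}
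\label{eq:means}
\mean{f^+}=\mean{f^-},\qquad \mean{\Omega_1}=\dots=\mean{\Omega_L},\qquad \mean{\zeta_i}\text{ is constant on each class.}
\end{equation}

\medskip
\noindent\emph{Step 4: Every core has at least $r$ goods.}
We have $z_g(t)=1$ whenever $t$ lies in a maximal arc of $X_g$ at distance at least $4/m$ from both ends. This excludes a measure of at most $8/m$ from each arc. The number of goods with $z_g(t)=1$ therefore has mean at least
\[
\frac mn-\frac8m\cdot80Lm=\frac mn-640L\geq r.
\]
So $P$ is positive somewhere, and $\mean P>0$. By (E1) and Lemma~\ref{lem:kernel} with $k=4$, we get $h_0*P\geq\frac78\mean P>0$ everywhere. Thus every $t$ is within distance $1/m$ of a point $t'$ at which at least $r$ goods satisfy $z_g(t')>7/8$. By~\eqref{eq:z}, these goods belong to $C(t)$.

\medskip
\noindent\emph{Step 5: We have $\Theta>0$.}
By Step~4, every core contains an $r$-set, which is low or high for some agent. Hence $f^-+f^+>0$ everywhere. Since $\mean{f^+}=\mean{f^-}$, the open sets $\{f^->0\}$ and $\{f^+>0\}$ are both non-empty. They cover the connected space $\T$, so they share a point $t$.

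The core $C(t)$ contains a low set $T$ and a set $T'$ that is high for some agent. Transform $T$ into $T'$ inside $C(t)$ by exchanging one good at a time, and consider the last low set along the way. Either it is $T'$ itself, or the next set is not low and is therefore high for some agent. In both cases $\omega_i(t)>0$ for some $i$. So one of the means $\mean{\Omega_\ell}$ is positive, and by~\eqref{eq:means} all of them are. Now (E2) and Lemma~\ref{lem:kernel} give $\Theta\geq\frac78\mean{\Omega_1}>0$.

\medskip
\noindent\emph{Step 6: Constructing the bundles.}
Since $\Theta>0$, the labeling $(\lambda_i)_{i\in A}$ is defined, and its offers are $y_i=\zeta_i/\Theta$. They satisfy (M1) by~\eqref{eq:means} and (M2) by (E3). Let $\pi$ and $t_i$ be as in Lemma~\ref{lem:matching}. As $\lambda_i(t_i)>0$, there is a point $t_i'$ within distance $1/m$ of $t_i$ with $\omega_i(t'_i)>0$. So $C(t_i')$ contains a low set $T_i^-$ and a set $T_i^+$ that is high for $i$, with $|T_i^-\cup T_i^+|\leq r+1$.

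The point $t_i'$ is within distance $2/m$ of $\pi(i)/n$. By~\eqref{eq:z}, every good $g\in C(t_i')$ therefore has $z_g(\pi(i)/n)>3/4-1/4=1/2$. Since $\sum_{j=0}^{n-1}z_g(j/n)=1$, no good belongs to two of the cores $C(t_1'),\dots,C(t_n')$. Hence the sets $T_i^-\cup T_i^+$ are pairwise disjoint. As $n(r+1)\leq m$, we can extend them to disjoint bundles $B_i$ of size exactly $r+1$. The required inequalities follow from~\eqref{eq:lowhigh}.
\end{proof}

\subsection{Balanced Allocations and EF1 Allocations}

Theorem~\ref{thm:main} leaves some goods unallocated. We can hand them out so as to obtain either exact balancedness or exact EF1. We begin with balancedness.

\begin{corollary}
\label{cor:balanced}
Let $n\geq2$ and $c=d(n)+1$. For $n$ agents with arbitrary valuations, a balanced EF$[c,c]$ allocation always exists. In particular, for $n$ agents with monotonic valuations, a balanced EF$c$ allocation always exists.
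\end{corollary}

\begin{proof}
Let $r:=\lfloor m/n\rfloor-d(n)$. If $r<0$, then any balanced allocation is EF$[c,c]$, since both bundles in a comparison can be removed entirely. Otherwise, take the bundles from Theorem~\ref{thm:main}. They have size $r+1\leq\lfloor m/n\rfloor$, so they extend to a balanced allocation. Each extended bundle has at most $r+c$ goods. Hence, for any $i$ and $j$, removing at most $c$ goods from each of their bundles leaves $T_i^+$ and $T_j^-$.
\end{proof}

For chores, that is, for non-increasing valuations, the same allocation lets each agent eliminate her envy by removing at most $c$ items from her own bundle. If adding or removing one good changes any value by at most $1$, then no agent's envy exceeds $2c$.

We now turn to EF1.

\begin{corollary}
\label{cor:EF1}
For $n\geq2$ agents with monotonic valuations, there always exist
\begin{itemize}
\item a partial EF1 allocation in which all bundles have the same size and fewer than $n\cdot d(n)$ goods are unallocated, and
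\item an EF1 allocation in which every agent receives more than $m/n-d(n)$ goods.
\end{itemize}
\end{corollary}

\begin{proof}
Let $r:=\lfloor m/n\rfloor-d(n)$. If $r<0$, then $m/n<d(n)$, and we take all bundles to be empty. Otherwise, take the bundles from Theorem~\ref{thm:main}. By monotonicity, $u_i(B_i)\geq u_i(T_i^+)\geq u_i(T_j^-)$, and $T_j^-$ is obtained from $B_j$ by removing one good. In both cases we have a partial EF1 allocation whose bundles have a common size greater than $m/n-d(n)$. This proves the first statement, and Proposition~\ref{prop:envycycle} then gives the second.
\end{proof}

\section{Conclusion and Future Work}

We have shown that for any number of agents with monotonic valuations, insisting on balanced bundles costs at most $O(\log^*n)$ goods in envy, while insisting on EF1 leaves each agent at most $O(\log^*n)$ goods short of an equal share. Neither bound depends on the number of goods or on the prime factors of $n$.

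The main open problem is still whether a balanced EF1 allocation always exists, and the first unresolved case is $n=6$. An intermediate goal is to replace $\log^*n$ by a constant. In our proof each class of agents contributes $O(m)$ equations, so it would suffice to work with a bounded number of classes or to let the classes share their equations. It would also be interesting to obtain a similar bound for variable groups, where one seeks a balanced partition of the agents together with a balanced allocation of the goods; our argument serves only one agent per bundle. Finally, we do not know whether allocations with our guarantees can be found with polynomially many value queries.

\end{document}
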